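# THE LOCAL MINIMA OF THE EXACT LOCAL WHITTLE OBJECTIVE FUNCTION

Claude

*Autonomous unpublished manuscript*

The stationary points of the exact local Whittle objective function are determined asymptotically. The data are fractionally integrated with known initial value, the short-memory component is a linear process with continuously distributed i.i.d. innovations, and the bandwidth is $m=n^{\alpha+o(1)}$, $0<\alpha<1$. On any fixed interval around the true memory parameter $d_0$, the leftmost stationary point is consistent. The other local minima converge in law to the zeros, beyond $d_0+1/(2-2\alpha)$, of an explicit random analytic function. If the innovations have a bounded density and the short-memory spectrum is positive, there are $(2/\pi+o_p(1))\sqrt n$ local minima on the real line. Downweighting the last $O(n/m)$ fractionally differenced observations leaves a single stationary point on any fixed interval around $d_0$, with probability approaching one and with no first-order loss of efficiency.

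*AMS subject classifications.* 62M10, 60G15.

*Key words and phrases.* Fractional integration, leakage, multiple roots, random analytic function, Whittle likelihood.

**1. Introduction.** The local Whittle (LW) estimator of the memory parameter $d$ minimizes a convex function, so it does not matter where a numerical search begins. The exact LW estimator of Shimotsu and Phillips [12] extends Robinson's [9] $N(0,\frac14)$ limit theory to all values of $d$. It does so by fractionally differencing the data at each trial value, and this gives up convexity. The existing theory concerns the global minimizer [12], or a Newton step from a consistent starting value [11]. Blevins [1] reports an empirical objective function with two local minima, one of which disappears when the data are demeaned. To our knowledge, it has not been asked how many local minima there are when the model is correctly specified, or where they lie.

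The present paper answers this question for bandwidths $m=n^{\alpha+o(1)}$ and linear processes with continuously distributed i.i.d. innovations. Spurious local minima persist as the sample size $n$ grows. On a fixed interval they lie, in the limit, at the values $d>d_0+1/(2-2\alpha)$ for which the single number $(1-L)^{d-1}X_n$ vanishes. Their limiting distribution is governed by the last few shocks in the sample, and they are much sharper than the minimum near $d_0$. If the innovation density is bounded and the spectrum is positive, their total number is $(2/\pi+o_p(1))\sqrt n$. The constant does not depend on $d_0$, $\alpha$ or the short-run dynamics.

Two remedies are available on a fixed interval. One is to take the leftmost stationary point. The other is to downweight a vanishing fraction of the fractionally differenced series, which makes the objective function unimodal with probability approaching one. Both retain the $N(0,\frac14)$ limit under the conditions of [12].

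The closest earlier result is that of Shimotsu and Phillips [13], who found that the LW estimator of an overdifferenced series converges either to the true value or to zero, depending on the bandwidth. The same competition between signal and leakage produces our threshold. Persistent spurious roots are known in the Cauchy location model [8]. Our count adapts the method used by Flasche and Kabluchko [5] for zeros of random analytic functions, namely a Gaussian limit on short windows combined with Jensen's inequality. The quantity $(2/\pi)\sqrt n$ also counts the real zeros of Weyl polynomials [4], which have the same local limit.

## 2. Stationary points of the objective function.

Let $\Delta=1-L$, where $L$ is the lag operator, and write $(1-x)^\theta=\sum_{k\ge0}a_k(\theta)x^k$. The observations $X_1,\dots,X_n$ are generated by

$$X_t=\Delta^{-d_0}\bar u_t,\qquad \bar u_t=u_tI\{t\ge1\}.\tag{1}$$

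With $\lambda_j=2\pi j/n$, the objective function of [12] is

$$R(d)=\log\widehat G(d)-\frac{2d}m\sum_{j=1}^m\log\lambda_j,\qquad \widehat G(d)=\frac1{2\pi nm}\sum_{j=1}^m\Big|\sum_{t=1}^ne^{it\lambda_j}\Delta^dX_t\Big|^2.\tag{2}$$

Throughout, $\Delta_1<d_0<\Delta_2$ are arbitrary fixed numbers.

2.1. *Location of the local minima.* We impose two conditions.

ASSUMPTION 1. $u_t=c(L)\varepsilon_t=\sum_{k\ge0}c_k\varepsilon_{t-k}$, where $\sum|c_k|<\infty$, $c_0\ne0$ and $c(1)\ne0$. The $\varepsilon_t$ are i.i.d. with mean zero, unit variance and a continuous distribution function.

ASSUMPTION 2. $\log m/\log n\to\alpha\in(0,1)$.

Let $f_u$ be the spectral density of $u_t$ and $G_0=f_u(0)$. Define

$$\theta_*=\frac1{2(1-\alpha)},\qquad U(\theta)=2\theta-\log(2\theta+1),\qquad \mathcal Z_n(\theta)=\sum_{k=0}^\infty a_k(\theta-1)u_{n-k}.\tag{3}$$

The function $\mathcal Z_n$ is analytic for $\operatorname{Re}\theta>\frac12$ (Lemma 5.3). Let $\zeta_1<\dots<\zeta_K$ be its zeros in $(\theta_*,\Delta_2-d_0)$, with $K=0$ if this interval is empty. By stationarity, the law of $(K,\zeta_1,\dots,\zeta_K)$ does not depend on $n$.

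THEOREM 2.1. *Let (1) and Assumptions 1 and 2 hold.*

(a) *With probability approaching one, $R$ has exactly $2K+1$ stationary points in $[\Delta_1,\Delta_2]$,*

$$\tilde d<\bar d_1<\tilde d_1<\dots<\bar d_K<\tilde d_K.$$

*The points $\tilde d,\tilde d_1,\dots,\tilde d_K$ are strict local minima and the $\bar d_k$ are strict local maxima.*

(b) *$\tilde d\xrightarrow{p}d_0$ and $R''(\tilde d)\xrightarrow{p}4$.*

(c) *Uniformly in $1\le k\le K$,*

$$\tilde d_k-d_0-\zeta_k\xrightarrow{p}0,\qquad(\tilde d_k-\bar d_k)\log(n/m)\xrightarrow{p}1,\qquad 1/R''(\tilde d_k)\xrightarrow{p}0.$$

(d) *Uniformly over those $k$ with $\zeta_k<\theta_*+1$, $R(\tilde d_k)-R(d_0)-U(\zeta_k)\xrightarrow{p}0$.*

We call $\tilde d_1,\dots,\tilde d_K$ spurious. Informally, they arise because for $\theta>\frac12$

$$\widehat G(d_0+\theta)\simeq\frac{G_0\lambda_m^{2\theta}}{2\theta+1}+\frac{\mathcal Z_n(\theta)^2}{2\pi n}.\tag{4}$$

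For $\theta<\theta_*$ the first term dominates, and $R(d_0+\theta)-R(d_0)$ follows the convex curve $U$ found in [9]. For $\theta>\theta_*$ the second term dominates and $R$ rises steeply, except for a narrow well at each zero of $\mathcal Z_n$. By (d), the wells located below $\theta_*+1$ reach all the way down to $U$. Since $U(\zeta_k)>0$, this agrees with the consistency theorem of [12].

Remark 1. The threshold is sharp. Suppose the support of $\varepsilon_t$ is $\mathbb R$, and let $\theta_*<\theta_1<\theta_2$. Both $\mathcal Z_n(\theta_1)$ and $\mathcal Z_n(\theta_2)$ contain $\varepsilon_n$ with coefficient $c_0$. Their difference contains $\varepsilon_{n-1}$ with coefficient $c_0(\theta_2-\theta_1)$, so it is almost surely nonzero. Hence they have opposite signs with positive probability. In this case $R$ has a unique stationary point in $[\Delta_1,\Delta_2]$ with probability approaching one *if and only if* $\Delta_2\le d_0+\theta_*$.

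Remark 2. Start a continuous descent of $R$ at a fixed point $d_0+\theta_0$. Apart from an event of vanishing probability, it ends at $\tilde d$ exactly when $\mathcal Z_n$ has no zero in $(\theta_*,\theta_0)$. Starting too low is therefore harmless, while starting too high is not. At a spurious minimum the standard error $(mR'')^{-1/2}$ is $o_p(m^{-1/2})$, so the wrong answer looks more precise than the right one. Conversely, the condition $R''<8$ asymptotically singles out $\tilde d$ among the local minima in $[\Delta_1,\Delta_2]$.

2.2. *Number of local minima.* The law of $K$ depends on the law of $u_t$. On long intervals this dependence disappears to first order.

ASSUMPTION 1′. Assumption 1 holds, $\varepsilon_t$ has a bounded density, and $f_u>0$ on $[-\pi,\pi]$.

THEOREM 2.2. *Let (1) and Assumptions 1′ and 2 hold, and let $N_n(J)$ be the number of local minima of $R$ in $J$. For any nonrandom $T_n\to\infty$,*

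$$\frac{N_n([\Delta_1,d_0+T_n])}{\sqrt{2\min\{T_n,2n\}}}\xrightarrow{p}\frac1\pi.$$

*Moreover, $n^{-1/2}N_n(\mathbb R)\xrightarrow{p}2/\pi$.*

2.3. *Removal of the spurious minima.* The second term of (4) comes from the abrupt end of the sample. Let $\chi$ be infinitely differentiable and nondecreasing on $\mathbb R$, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Choose $b=b_n$ so that $bm/n$ is bounded away from zero and infinity. Define $R^\chi$ by (2), with $\Delta^dX_t$ replaced by

$$\chi\big((n+1-t)/b\big)\,\Delta^dX_t.$$

THEOREM 2.3. *Let (1) and Assumptions 1 and 2 hold. With probability approaching one, $R^\chi$ has exactly one stationary point $\widehat d^{\,\chi}$ in $[\Delta_1,\Delta_2]$, and this point minimizes $R^\chi$ there. Moreover, $m^{1/2}(\widehat d^{\,\chi}-\tilde d)\xrightarrow{p}0$.*

Unlike the tapers of [6, 14], this one is applied after fractional differencing, at one end only, and to a fraction $O(1/m)$ of the sample. The idea that tapering a vanishing fraction of the data need not cost efficiency is familiar from parametric Whittle estimation [3].

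Remark 3. Suppose in addition that $E\varepsilon_t^4<\infty$, that $c(e^{i\lambda})$ has a derivative of order $O(\lambda^{-1})$ as $\lambda\to0+$, and that, for some $\beta\in(0,2]$,

$$f_u(\lambda)=G_0(1+O(\lambda^\beta)),\qquad m^{1+2\beta}(\log m)^2n^{-2\beta}\to0.$$

By Theorem 2.2 of [12], the minimizer $\widehat d$ of $R$ over $[d_0-1,d_0+1]$ satisfies $m^{1/2}(\widehat d-d_0)\xrightarrow{d}N(0,\frac14)$. By Theorem 2.1 above, $\widehat d=\tilde d$ with probability approaching one. Thus $\tilde d$ and $\widehat d^{\,\chi}$ both have this limit distribution.

Remark 4. Our conditions on $u_t$ and $m$ are stronger than those used for consistency in [12]. As in that paper, the initial value is known. We do not treat the mean-corrected objective function of [11].

**3. Numerical illustration.** Let $u_t$ be i.i.d. $N(0,1)$, as in the simulations of [12]. Gauss's hypergeometric sum gives

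$$\mathcal C(x,y)=E\mathcal Z_n(x)\mathcal Z_n(y)=\frac{\Gamma(x+y-1)}{\Gamma(x)\Gamma(y)}.$$

By the Kac–Rice formula [2, 4], the zeros of $\mathcal Z_n$ have intensity $\pi^{-1}(\partial_x\partial_y\log\mathcal C)^{1/2}$, evaluated at $x=y=\theta$. Hence, for $T=\Delta_2-d_0>\theta_*$,

$$EK=\frac1\pi\int_{\theta_*}^T\sqrt{\psi'(2\theta-1)}\,d\theta,\tag{5}$$

where $\psi'$ is the trigamma function. The probability of a sign change between the endpoints gives

$$\Pr(K\ge1)\ge\frac1\pi\arccos\frac{\Gamma(\theta_*+T-1)}{\sqrt{\Gamma(2\theta_*-1)\Gamma(2T-1)}}.\tag{6}$$

TABLE 1. *Limiting number of spurious minima: $m=n^{0.65}$, $\theta_*=10/7$*

| $[\Delta_1,\Delta_2]$ | $d_0$ | $EK$ | Bound (6), rounded down |
|---|---|---|---|
| $[-1,3.5]$ | 0 | 0.37 | 0.32 |
| $[-6,6]$ | 0 | 0.66 | 0.45 |
| $[-6,6]$ | −3.5 | 0.96 | 0.49 |

Table 1 uses the bandwidth and intervals of [12]. Even on an interval of width $\frac92$, a spurious minimum occurs in about one sample in three. The entries are evaluations of the limiting formulas, not simulation results, and the approximation may be poor unless $\lambda_m\log(n/m)$ is small.

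## 4. Proofs.

From here on $\theta=d-d_0$ may be complex, $\sigma=\operatorname{Re}\theta$, and powers are principal. The index $j$ runs over $1\le|j|\le m$, $n$ is large, $C$ is a generic constant and $\|\cdot\|$ is the $L^2$ norm of a random variable. Unless stated otherwise, bounds are uniform in $j$ and on compact subsets of the stated domain of $\theta$. Convergence *in a domain* means uniform convergence in probability on its compact subsets, together with all derivatives. Lemma 5.1(c) deduces it from pointwise moment bounds.

Put $\iota_j=e^{i\lambda_j}$, $z_j=1-\iota_j$, $Z_n(\theta)=\Delta^{\theta-1}\bar u_n$ and

$$w_j(\theta)=(2\pi n)^{-1/2}\sum_{t=1}^ne^{it\lambda_j}\Delta^\theta\bar u_t,\qquad A_j(\theta)=z_j^\theta w_j(0),\qquad e_j=w_j-A_j.$$

For arrays indexed by $j$, let

$$\langle v,\tilde v\rangle=\frac1{2m}\sum_jv_j\tilde v_{-j},\qquad\|v\|_m^2=\frac1{2m}\sum_j\|v_j\|^2,$$

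so that $E|\langle v,\tilde v\rangle|\le\|v\|_m\|\tilde v\|_m$. The polynomial $H=\langle w,w\rangle$ equals $\widehat G(d_0+\theta)$ for real $\theta$, where it is positive by Lemma 5.3. Let $\ell=-m^{-1}\sum_1^m\log\lambda_j=-\log\lambda_m+1+o(1)$. Then

$$R'(d_0+\theta)=\frac{\ell F(\theta)}{\pi nH(\theta)},\qquad F=2\pi n\Big(H+\frac{H'}{2\ell}\Big).\tag{7}$$

4.1. *Proof of Theorem 2.1.* We first make (4) precise. Lemma 5.1 gives

$$\|A\|_m\le C\lambda_m^\sigma,\qquad\lambda_m^{-2\theta}\langle A,A\rangle\to\frac{G_0}{2\theta+1}\qquad\text{in }\sigma>-\tfrac12.\tag{8}$$

By Lemma 5.2(c), $\lambda_m^{-2\sigma}\|e\|_m^2$ is $O(m^{-\min\{1,1+2\sigma\}}\log^2n)$ for $-\frac12<\sigma\le\frac12$, and is $O(n^{-1}\lambda_m^{-2\sigma}\log n)$ for $\sigma\ge\frac12$. Since $\lambda_m=n^{\alpha-1+o(1)}$, we obtain

$$\|e\|_m=o(\lambda_m^\sigma),\qquad\lambda_m^{-2\theta}H\to\frac{G_0}{2\theta+1}\qquad\text{in }-\tfrac12<\sigma<\theta_*.\tag{9}$$

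For $\sigma>\frac12$, Lemma 5.2 gives $w=(2\pi n)^{-1/2}Z_n\iota+A+D$, where $D_j(\theta)=z_je_j(\theta-1)$ and

$$\|D\|_m^2\le Cn^{-1}\lambda_m^{\min\{2\sigma-1,2\}}\log n.$$

As $\langle\iota,\iota\rangle=1$, completing the square yields

$$H=\frac{\widetilde Z^2}{2\pi n}+P,\tag{10}$$

where

$$\widetilde Z=Z_n+(2\pi n)^{1/2}\langle\iota,A+D\rangle,\qquad P=\langle A+D,A+D\rangle-\langle\iota,A+D\rangle^2.$$

By Lemma 5.1(a), $\|\langle\iota,A\rangle\|\le Cm^{-1/2}\lambda_m^\sigma\le Cn^{-1/2}\lambda_m^{\sigma-1/2}$. Also $\|D\|_m=o(\lambda_m^\sigma)$ when $\sigma<\theta_*+1$. When $\sigma>\theta_*$, $n(\|A\|_m^2+\|D\|_m^2)$ is bounded by a negative power of $n$. With (8) and Lemma 5.3(b), it follows that

$$\begin{aligned}\widetilde Z-\mathcal Z_n&\to0&&\text{in }\sigma>\tfrac12,\\ \lambda_m^{-2\theta}P&\to G_0/(2\theta+1)&&\text{in }\tfrac12<\sigma<\theta_*+1,\\ \ell^2nP&\to0&&\text{in }\sigma>\theta_*.\end{aligned}\tag{11}$$

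Every quantity in the theorem is a function of $(u_{n-k})_{k\ge0}$. By stationarity we may replace this sequence by $(u_{-k})_{k\ge0}$, so that $\mathcal Z_n$ becomes a fixed function $\mathcal Z$. Any subsequence has a further subsequence along which the limits in (9), (11) and Lemma 5.4 hold almost surely. It suffices to prove the assertions along it, for a fixed outcome at which Lemma 5.3 applies with the points $\theta_*$ and, if relevant, $\Delta_2-d_0$.

Choose $\eta>0$ so that $J=[\theta_*-\eta,\theta_*+\eta]$ lies in $(\frac12,\theta_*+1)$ and contains no zero of $\mathcal Z$. If $\Delta_2-d_0>\theta_*$, require also that $\theta_*+\eta<\Delta_2-d_0$. We treat four ranges of $\theta$.

For $\Delta_1-d_0\le\theta\le-\frac25$, Lemma 5.4 gives $R'<0$.

On $[-\frac25,\theta_*-\eta]$, (9) shows that $R(d_0+\theta)-R(d_0)\to U(\theta)$ together with two derivatives. Since $U'(0)=0$ and $U''=4(2\theta+1)^{-2}$, there is exactly one stationary point in this range, and it satisfies (b).

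For the remaining ranges, (7) and (10) give

$$F=\widetilde Z(\widetilde Z+\ell^{-1}\widetilde Z')+r,\qquad r=\pi n\ell^{-1}(P'+2\ell P).\tag{12}$$

On $J$ the first term converges to $\mathcal Z^2>0$. The term $r$ has the sign of $(e^{2\ell\theta}P)'$, which converges to $G_0(e^U)'>0$. Hence $R'>0$ on $J$.

On $[\theta_*+\eta,\Delta_2-d_0]$, (11) allows us to apply Lemma 5.5 to (12) with $\delta_n=1/\ell$. This proves (a) and the first two limits in (c). The lemma also shows that, at $\theta=\tilde d_k-d_0$,

$$\ell\widetilde Z\to0,\qquad\ell F'\to\mathcal Z'(\zeta_k)^2>0.$$

At this point $nH\to0$ by (10) and (11). Thus $R''=\ell F'/(\pi nH)\to\infty$, which completes (c).

Finally, if $\zeta_k<\theta_*+1$, then $P'+2\ell P=O(P)$ at this point by (11). The equation $F=0$ becomes $\widetilde Z(\ell\widetilde Z+\widetilde Z')=O(nP)$. Therefore $\widetilde Z=O(nP)$ and $\widetilde Z^2=o(nP)$. So $H=P(1+o(1))$, and (d) follows from (11). □

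4.2. *Proof of Theorem 2.2.* Put $\bar\tau=2n-n^{2/3}$. We count the local minima with $\theta\le\bar\tau$ window by window, and then show that the rest of the line contributes $o_p(\sqrt n)$.

*Step 1: one window.* Fix $M\ge1$, on which constants may depend. Let $\tau\to\infty$ subject to $\tau\le\bar\tau$. Set $h=(2\tau)^{-1/2}$, $\theta=\tau+x/h$ and

$$\xi(x)=\tau^{1/4}2^{-\theta}Z_n(\theta),\qquad W_j(x)=\tau^{1/4}2^{-\theta}(2\pi n)^{1/2}\iota_{-j}w_j(\theta).$$

By Lemma 5.6, these are bounded in $L^2$ on each bounded set of complex $x$. By Cauchy's formula, so are their derivatives. Lemma 5.2(a) reads $W_j(x)=\xi(x)+\frac12z_jW_j(x-h)$. With $q_j=(1-z_j/2)^{-1}$, this gives

$$W_j=q_j\xi+V_j,\qquad V_j(x)=\tfrac12q_jz_j\{W_j(x-h)-W_j(x)\},\qquad\|V_j\|\le C\lambda_mh.$$

Let $q_0=\langle q,q\rangle$, which tends to 1. Then $\langle W,W\rangle=q_0(g^2+p)$, where

$$g=\xi+q_0^{-1}\langle q,V\rangle,\qquad p=q_0^{-1}\langle V,V\rangle-q_0^{-2}\langle q,V\rangle^2.$$

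Here $\|g-\xi\|\le C\lambda_mh$ and $E|p|\le C(\lambda_mh)^2$. For real $x$, $g(x)$ is a real linear form in the $\varepsilon_t$.

Now $\langle W,W\rangle=2\pi n\tau^{1/2}4^{-\theta}H$. Differentiating, and putting $\delta=h/(\ell+\log2)$, we find

$$F(\theta)=q_0\Big(1+\frac{\log2}\ell\Big)\tau^{-1/2}4^\theta f(x),\qquad f=g(g+\delta g')+r,\qquad r=p+\tfrac12\delta p'.\tag{13}$$

Since $\lambda_m\ell\to0$, we have $(\lambda_mh)^2=o(\delta^2)$. By Lemma 5.7, $(g,\delta^{-2}r)$ converges in law in $C^3[0,M]\times C^2[0,M]$ to $(\Xi,0)$. Here $\Xi$ is a centered stationary Gaussian process with correlation function $e^{-x^2/2}$.

We use standard facts about $\Xi$ (see [2], and [5], Section 2). Almost surely its real zeros are simple and avoid $0$ and $M$. The number $N_\Xi(M)$ of its zeros in $[0,M]$ has mean $M/\pi$. The process is ergodic, so that

$$\epsilon_M:=E|M^{-1}N_\Xi(M)-\pi^{-1}|\to0\qquad\text{as }M\to\infty.$$

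Let $N_\tau$ be the number of local minima of $R(d_0+\cdot)$ in $[\tau,\tau+M/h)$. Skorokhod's representation and Lemma 5.5 give $N_\tau\xrightarrow{d}N_\Xi(M)$.

*Step 2: uniform integrability.* Let $\mu=\max\{|f(0)|,|f(1)|\}$ and $S=\sup_{|x|\le3M}|f(x)|$. There is a $\tau_0$ such that the following bounds hold for $\tau_0\le\tau\le\bar\tau$. First, $ES\le C$. Second, Jensen's inequality on discs of radii $M$ and $2M$, centered at $0$ or $1$, gives $N_\tau\le\log_2(S/\mu)$. Third,

$$\Pr(\mu\le\eta)\le C\eta\qquad\text{for }\eta\ge\lambda_mh.\tag{14}$$

To prove (14), note that $\max\{|r(0)|,|r(1)|\}>\eta$ with probability at most $C(\lambda_mh)^2/\eta\le C\eta$. Otherwise, $\mu\le\eta$ forces one of $|g|$ and $|g+\delta g'|$ to be at most $\sqrt{2\eta}$ at each of $x=0$ and $x=1$. Each of the four possible pairs is a linear form in the $\varepsilon_t$. Its covariance matrix converges to that of $(\Xi(0),\Xi(1))$, which is nonsingular. By Lemma 5.8 each pair has a uniformly bounded density, and (14) follows.

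Put $N_\tau^*=N_\tau I\{\mu>\lambda_mh\}$. Then $\Pr(N_\tau^*\ne N_\tau)\le C\lambda_mh$, and for $k\ge1$

$$\Pr(N_\tau^*\ge2k)\le\Pr(S\ge2^k)+\Pr(\lambda_mh<\mu\le2^{-k})\le C2^{-k}.$$

Consequently, $E|M^{-1}N_\tau^*-\pi^{-1}|$ is bounded and converges to $\epsilon_M$.

*Step 3: summation.* Define $\tau_{i+1}=\tau_i+M\sqrt{2\tau_i}$ for $i\ge0$, so that $\sqrt{2\tau_i}\sim Mi$. Let $T'=\min\{T_n,\bar\tau\}$, and let $I$ be the number of $\tau_i$ not exceeding $T'$. Then $MI\sim\sqrt{2T'}$.

The number of local minima with $\theta\in[\tau_0,T']$ lies between $\sum_{i<I-1}N_{\tau_i}$ and $\sum_{i<I}N_{\tau_i}$. The probability that $N_{\tau_i}\ne N^*_{\tau_i}$ for some $i<I$ is $O(\lambda_m\log n)=o(1)$. By Step 2,

$$\limsup_nE\Big|\frac1{MI}\sum_{i<I}N^*_{\tau_i}-\frac1\pi\Big|\le\epsilon_M,$$

and likewise with $I-1$ in place of $I$. By Theorem 2.1, $N_n([\Delta_1,d_0+\tau_0])=O_p(1)$. Letting $M\to\infty$ gives

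$$N_n([\Delta_1,d_0+T'])/\sqrt{2T'}\xrightarrow{p}1/\pi.$$

Both assertions follow once we show that $F$ has $o_p(\sqrt n)$ zeros in $(-\infty,-2]\cup[\bar\tau,\infty)$.

*Step 4: the edge.* Lemma 5.6 and Cauchy's formula give

$$E\sup_{|\theta-\bar\tau|\le4n^{2/3}}|4^{-\theta}F(\theta)|\le C\exp(Cn^{1/3}).$$

For $\tau=\bar\tau$ we have $f(0)\xrightarrow{d}\Xi(0)^2$. By (13), $|4^{-\bar\tau}F(\bar\tau)|\ge1/n$ with probability approaching one. By Jensen's inequality, $F$ has $O_p(n^{1/3})$ zeros in $[\bar\tau,2n+n^{2/3}]$.

*Step 5: the tails.* Let $\nu=n-1$ and $\Omega=\{\theta:|\theta+1-\nu|>\nu\}$. On $\Omega$ we have $|k-1-\theta|>k$ for $1\le k\le\nu$. Since $a_k(\theta)=\prod_{i=1}^k(i-1-\theta)/i$, it follows that $|a_k|\le|a_\nu|$ and $|a_k'|\le n|a_\nu|$ for $k\le\nu$. Now

$$(2\pi n)^{1/2}w_j(\theta)=\sum_{s=0}^\nu u_{n-s}\sum_{k=0}^sa_k(\theta)e^{i(k-s)\lambda_j}.\tag{15}$$

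Hence $\sup_\Omega|F/a_\nu^2|\le Cn^4(\sum_1^n|u_t|)^2$, which is at most $n^7$ with probability approaching one.

The map $v=(\theta+1)/(\theta+1-2\nu)$ takes $\Omega\cup\{\infty\}$ onto the right half-plane. There $F/a_\nu^2$ becomes a bounded analytic function $\widetilde F(v)$. For $v_0>0$, dividing out the Blaschke factors of its positive zeros $v_i$ gives

$$|\widetilde F(v_0)|\le n^7\prod_i\frac{|v_0-v_i|}{v_0+v_i}.$$

Let $\varrho=\sqrt n/\log^2n$. Each zero in $[v_0/\varrho,\varrho v_0]$ contributes a factor of at most $e^{-1/\varrho}$. So if $|\widetilde F(v_0)|\ge1/n$, this interval contains at most $8\varrho\log n=o(\sqrt n)$ zeros.

We use the two centers $\theta=-2$ and $\theta=-n/\log^5n$, for which $v_0=1/(2n-1)$ and $v_0\sim1/(2\log^5n)$. The two resulting intervals overlap. Together they cover $[1/(2n-1),1+2n^{1/3}]$, which contains the image of $(-\infty,-2]\cup[2n+n^{2/3},\infty)$. It remains to check that, at each center, $|F/a_\nu^2|\ge1/n$ with probability approaching one.

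At $\theta=-2$ we have $a_\nu=n$, and Lemma 5.4 gives $|F|\ge\pi n\lambda_1^{-4}/(\ell m)$ with probability approaching one. This suffices.

At $\theta=-n/\log^5n$ every $a_k(\theta)$ is positive. For $s\le\nu$,

$$\sum_{k\le s}a_k(\theta)=a_s(\theta-1),\qquad|a_s'(\theta)|\le Ca_s(\theta)\log\log n,\qquad a_s(\theta-2)\le Ca_s(\theta-1)\log^5n.$$

Put $B^2=\sum_{s\le\nu}a_s(\theta-1)^2\ge a_\nu(\theta)^2$. By (15) and Lemma 5.1(a),

$$\sqrt n\|w_j(\theta)\|\le CB,\qquad\sqrt n\|w_j'(\theta)\|\le CB\log\log n,\qquad\sqrt n\|z_jw_j(\theta-1)\|\le CB\lambda_m\log^5n.$$

Since $\log\log n=o(\ell)$, (7) and Lemma 5.2(a) yield $F=Z_n^2+o_p(B^2)$. Finally, $\operatorname{Var}Z_n\ge2\pi B^2\min f_u$, so $Z_n/B$ has a uniformly bounded density by Lemma 5.8. Hence $|F|\ge B^2/n$ with probability approaching one. □

4.3. *Proof of Theorem 2.3.* Let $w^\chi$ and $H^\chi$ be the tapered versions of $w$ and $H$, and let $e^\chi=w^\chi-A$. By Lemma 5.9 and the argument for (9), $\|e^\chi\|_m=o(\lambda_m^\sigma)$ in the whole half-plane $\sigma>-\frac12$. Thus $R^\chi(d_0+\theta)-R^\chi(d_0)\to U(\theta)$ in probability, uniformly on $[-\frac25,\Delta_2-d_0]$ and with two derivatives. To the left of this interval Lemma 5.4 applies. This proves the first assertion, and also $\widehat d^{\,\chi}\xrightarrow{p}d_0$.

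For the second assertion let $|\theta|<\frac14$ and

$$s_j=w_j-w_j^\chi=(2\pi n)^{-1/2}\sum_{0\le k<b}\{1-\chi((k+1)/b)\}e^{-ik\lambda_j}\Delta^\theta\bar u_{n-k}.$$

Suppose a sequence $(\gamma_k)_{k\in\mathbb Z}$ vanishes outside $[0,b]$ and has total variation $V$. Its Fourier transform is bounded by $CV\min\{b,|\omega|^{-1}\}$, so Lemma 5.1(b) gives

$$\Big\|\sum_k\gamma_k\Delta^\theta\bar u_{n-k}\Big\|^2\le CV^2b^{1-2\sigma}.$$

Because $b\lambda_m=O(1)$, the weights in $s_j$ have $V=O(1)$, and those in $s_{j+1}-s_j$ have $V=O(1/m)$. Therefore

$$\|s_j\|\le C\lambda_m^\sigma m^{-1/2},\qquad\|s_{j+1}-s_j\|\le C\lambda_m^\sigma m^{-3/2}.$$

By Lemma 5.1(a), partial sums of the $A_j$ have norm $O(\lambda_m^\sigma m^{1/2})$. Summing by parts, over positive and negative $j$ separately, gives $E|\langle A,s\rangle|\le C\lambda_m^{2\sigma}/m$. Together with (9),

$$E|H-H^\chi|=E|2\langle A,s\rangle+2\langle e,s\rangle-\langle s,s\rangle|=o(\lambda_m^{2\sigma}m^{-1/2}).$$

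Apply Lemma 5.1(c) to $\lambda_m^{-2\theta}(H-H^\chi)$. It follows that $(R-R^\chi)'=o_p(m^{-1/2})$ uniformly near $d_0$, so $R'(\widehat d^{\,\chi})=o_p(m^{-1/2})$. Since $R'(\tilde d)=0$ and $R''=4+o_p(1)$ between the two points, the mean value theorem completes the proof. □

**5. Technical lemmas.** Assumptions 1 and 2 are in force throughout this section.

LEMMA 5.1. (a) *For nonrandom coefficients, $\|\sum\gamma_ku_{n-k}\|^2\le C\sum|\gamma_k|^2$ and $\|\sum\gamma_jw_j(0)\|^2\le C\sum|\gamma_j|^2$.*

(b) *If $\gamma(x)$ is analytic in the unit disc, then*

$$\|\gamma(L)\bar u_n\|^2\le C\int_{-\pi}^\pi|\gamma(e^{-1/n+i\omega})|^2d\omega.$$

*If its coefficients are square summable, the unit circle may be used instead.*

(c) *Let $\phi_n$ be random analytic functions on a domain, with $E|\phi_n|=O(\epsilon_n)$ uniformly on compact subsets. Then $E\sup_{\mathcal K}|\phi_n^{(k)}|=O(\epsilon_n)$ for each compact $\mathcal K$ and each $k\ge0$. The same holds with $o$ in place of $O$.*

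(d) *Suppose the nonrandom step functions equal to $\gamma_{nj}$ on $((j-1)/m,j/m]$ converge to $\gamma$ in $L^1(0,1)$. Then $m^{-1}\sum_1^m\gamma_{nj}|w_j(0)|^2\to G_0\int_0^1\gamma$ in mean.*

PROOF. Part (a) holds because $f_u$ is bounded and the Fourier vectors are orthogonal. Part (b) follows from (a), Parseval's identity and $1\le e^2e^{-2k/n}$ for $k<n$. Part (c) follows from Cauchy's formula on finitely many discs.

For (d) we follow [9]. Let $w_{\varepsilon j}$ be the discrete Fourier transform of $\varepsilon_t$. Then

$$\|w_j(0)-c(1)w_{\varepsilon j}\|\le C\sum_k|c_k|\min\{1,k\lambda_m+(k/n)^{1/2}\}\to0.$$

For $k\le m$, the sum $2\pi\sum_{j=1}^k|w_{\varepsilon j}|^2$ equals $kn^{-1}\sum_1^n\varepsilon_t^2$ plus a centered off-diagonal term with variance $O(k)$. The law of large numbers now proves (d) for indicators of intervals. The general case follows by approximation in $L^1(0,1)$, since $E|w_j(0)|^2\le C$. □

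Applying (d) along convergent sequences of $\theta$ gives the local uniformity required in (8) and in Lemma 5.4.

LEMMA 5.2. *Let $Q_\theta(y,z)=(y^\theta-z^\theta)/(y-z)$.*

(a) $w_j(\theta)=z_jw_j(\theta-1)+(2\pi n)^{-1/2}\iota_jZ_n(\theta)$.

(b) $(2\pi n)^{1/2}e_j(\theta)=\iota_jQ_\theta(\Delta,z_j)\bar u_n$.

(c) *For $\sigma>-\frac12$, $\|e_j\|^2\le Cn^{-1}|\lambda_j|^{\min\{2\sigma-1,0\}}\log n$.*

(d) *For $\sigma<0$, $\|e_j\|^2\le Cn^{-2\sigma}(|j|^{2\sigma-1}+|j|^{-2})\log(2\pi|j|)$.*

PROOF. Parts (a) and (b) are forms of the decomposition of Phillips [7]; see also Lemma 5.1 of [12]. Part (a) is summation by parts. For (b), use $e^{in\lambda_j}=1$ to write

$$(2\pi n)^{1/2}w_j(\theta)=(1-\iota_{-j}L)^{-1}\Delta^\theta\bar u_n,$$

and note that $1-\iota_{-j}L=\iota_{-j}(\Delta-z_j)$.

For $y$ and $z$ in the right half-plane,

$$|Q_\theta(y,z)|\le C\frac{|y|^\sigma+|z|^\sigma}{|y|+|z|}.\tag{16}$$

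Indeed, if $|y-z|\ge|z|/2$, then $|y|+|z|\le5|y-z|$. Otherwise, integrate the derivative of $y^\theta$ along the segment from $z$ to $y$.

Put $\lambda=|\lambda_j|$. Since $|1-e^{-1/n+i\omega}|$ is of exact order $|\omega|+1/n$, Lemma 5.1(b) gives

$$n\|e_j\|^2\le C\Big(\lambda^{2\sigma-1}+\lambda^{-2}\int_{1/n}^\lambda v^{2\sigma}dv+\int_\lambda^4v^{2\sigma-2}dv\Big).\tag{17}$$

Part (c) follows. For $\sigma<0$ the last integral is $O(\lambda^{2\sigma-1})$, and the first is at most $(\lambda^{2\sigma+1}+n^{-2\sigma-1})\log(n\lambda)$. This gives (d). □

LEMMA 5.3. (a) *For $n\ge3$, almost surely $H>0$ on $\mathbb R$.*

(b) *$\mathcal Z_n$ has an analytic version on $\sigma>\frac12$, and $Z_n-\mathcal Z_n\to0$ in this domain.*

(c) *Almost surely, the real zeros of $\mathcal Z_n$ are simple and avoid any prescribed finite set.*

PROOF. For real $\theta$, $\operatorname{Im}w_1(\theta)$ is a polynomial that does not involve $\varepsilon_n$. Its leading coefficient is a nonzero multiple of $u_1$, so it almost surely has finitely many zeros. At each of them $\operatorname{Re}w_1$ vanishes for only one value of $\varepsilon_n$. This proves (a).

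Since $|a_k(\theta-1)|\le C(k+1)^{-\sigma}$, Lemma 5.1(a) and (c) show that the series in (3) converges in mean, uniformly on compact sets. This proves (b).

For (c), write $\mathcal Z_n=c_0\varepsilon_n+\mathcal Y$, where the analytic function $\mathcal Y$ is independent of $\varepsilon_n$. Its critical values, together with its values at the prescribed points, form a countable set. Almost surely $-c_0\varepsilon_n$ lies outside this set. □

LEMMA 5.4. *For each $T\ge2$,*

$$\sup_{-T\le\theta\le-2/5}m\lambda_1^{-2\theta}\{H'(\theta)+2\ell H(\theta)\}\xrightarrow{p}-\infty.$$

*The same holds for $H^\chi$.*

PROOF. For $1\le j\le m$ let $x_j=|z_j|/\lambda_1$, so that $x_j\le j$ and $x_j/j\to1$ uniformly. Write

$$\varphi_j=\lambda_1^{-2\theta}w_jw_{-j}=x_j^{2\theta}|w_j(0)|^2+\rho_j.$$

With $\bar\ell=m^{-1}\sum_1^m\log j$, the expression in the lemma is $\sum_1^m(\varphi_j'-2\bar\ell\varphi_j)$.

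By Lemma 5.2(d), $E|\rho_j|\le Cj^{-9/8}$ for $\sigma<-\frac13$. By Lemma 5.1(c), the same bound holds for the expected supremum of $|\rho_j|+|\rho_j'|$ over $\Theta=[-T,-\frac25]$. Hence, uniformly on $\Theta$,

$$\sum_{j=1}^m(\varphi_j'-2\bar\ell\varphi_j)=2\sum_{j=1}^m(\log x_j-\bar\ell)\varphi_j+O_p(1).\tag{18}$$

Fix $\kappa\in(0,1/e)$. The terms with $2\le j\le\kappa m$ are nonpositive, because $\varphi_j\ge0$ and $\bar\ell\ge\log m-1$. By Lemma 5.1(d), the terms with $j>\kappa m$ contribute

$$2m^{2\theta+1}\Big\{G_0\int_\kappa^1(1+\log x)x^{2\theta}dx+o_p(1)\Big\}+O_p(1).$$

The function $(1+\log x)(ex)^{2\theta}$ is nondecreasing in $\theta$, and $\int_0^1(1+\log x)x^{-4/5}dx=-20$. So for small $\kappa$ the integral is negative throughout $\Theta$. Thus (18) is at most $-2\bar\ell\varphi_1+O_p(1)$. It remains to show that $\inf_\Theta\varphi_1$ is bounded away from zero in probability.

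On $\Theta$ we have $\varphi_1=|v_n|^2$, where

$$v_n(\theta)=\lambda_1^{-\theta}w_1(\theta)=\frac{(2\pi)^{-\theta-1/2}}{\sqrt n}\sum_{s=1}^n\gamma_{ns}u_s,\qquad\gamma_{ns}=n^\theta\sum_{t=s}^na_{t-s}(\theta)e^{2\pi it/n}.$$

Since $a_k(\theta)\sim k^{-\theta-1}/\Gamma(-\theta)$, the functions $y\mapsto\gamma_{n,\lceil ny\rceil}$ converge boundedly on $(0,1)$ to

$$\gamma_\theta(y)=\frac1{\Gamma(-\theta)}\int_y^1(x-y)^{-\theta-1}e^{2\pi ix}dx.$$

Approximate $\gamma_\theta$ by step functions, using Lemma 5.1(a), and apply the central limit theorem for partial sums of $u_t$. This shows that $v_n(\theta)$ converges in law to $(2\pi)^{-\theta-1/2}c(1)$ times the Wiener integral of $\gamma_\theta$.

The real and imaginary parts of $\gamma_\theta$ vanish to the different orders $-\theta$ and $1-\theta$ at $y=1$, so they are linearly independent. By continuity in $\theta$, the limiting planar densities are bounded uniformly on $\Theta$. Also $E\sup_\Theta|v_n'|\le C$, by Lemmas 5.2(d) and 5.1(c). Using a grid of mesh $\eta$, we find for any $B>1$ that

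$$\limsup_n\Pr\Big(\inf_\Theta|v_n|\le\eta\Big)\le C/B+C\eta^{-1}(B\eta)^2.$$

Let $\eta\to0$ and then $B\to\infty$.

For $H^\chi$, use Lemma 5.9 in place of Lemma 5.2(d). The weights $\chi$ do not change the limit $\gamma_\theta$, because $b/n\to0$. □

LEMMA 5.5. *On a compact interval, let $g_n\to g$ in $C^3$, where $g$ has only simple zeros and none at the endpoints. Let $0<\delta_n\to0$ and $\delta_n^{-2}r_n\to0$ in $C^2$. For large $n$, the zeros of*

$$f_n=g_n(g_n+\delta_ng_n')+r_n$$

*consist of one pair $\bar x_n<\tilde x_n$ for each zero $\zeta$ of $g$. Both points converge to $\zeta$, and*

$$\frac{\tilde x_n-\bar x_n}{\delta_n}\to1,\qquad\frac{g_n(\tilde x_n)}{\delta_n}\to0,\qquad\frac{f_n'(\tilde x_n)}{\delta_n}\to g'(\zeta)^2,\qquad\frac{f_n'(\bar x_n)}{\delta_n}\to-g'(\zeta)^2.$$

PROOF. Around each $\zeta$ take a small closed interval on which $(g^2)''>0$ and $g'\ne0$. Since $f_n\to g^2$ in $C^2$, eventually $f_n$ is positive outside these intervals and strictly convex on each. So each contains at most two zeros of $f_n$. Let $\zeta_n\to\zeta$ be the zero of $g_n$ in the interval. Then

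$$\delta_n^{-2}f_n(\zeta_n+\delta_ny)\to g'(\zeta)^2y(y+1)\qquad\text{in }C^1[-2,2].$$

This gives two zeros, at $y=-1+o(1)$ and $y=o(1)$, and the stated limits follow. □

LEMMA 5.6. *For large $n$, uniformly over the whole sector $\sigma\ge\theta_*+2$, $|\operatorname{Im}\theta|\le\sigma/4$,*

$$\|Z_n(\theta)\|^2+n\|w_j(\theta)\|^2\le C4^\sigma\sigma^{-1/2}\exp\{2(\operatorname{Im}\theta)^2/\sigma\}.$$

PROOF. With $\omega=\pi+2\phi$ and $|\phi|<\pi/2$, we have $y=1-e^{i\omega}=2e^{i\phi}\cos\phi$. Since $\cos\phi\le e^{-\phi^2/2}$,

$$\int|y^{\theta-1}|^2d\omega\le C4^\sigma\int_{\mathbb R}e^{-(\sigma-1)\phi^2-2\phi\operatorname{Im}\theta}d\phi.$$

This is of the stated order, and Lemma 5.1(b) gives the bound for $Z_n$.

In the sector, $|v^\theta|\le(3|v|/2)^\sigma$ whenever $\operatorname{Re}v\ge0$. Hence $|z_j^\theta|\le n^{-1/2}$ and $n\|A_j\|^2\le C$. Take $n$ so large that $|z_j|\le\frac14$. For $|y|\ge\frac12$ we have $|Q_\theta(y,z_j)|\le2|y^{\theta-1}|+C$. For $|y|<\frac12$, integration along the segment gives $|Q_\theta(y,z_j)|\le2|\theta|(3/4)^\sigma\le C$. Lemmas 5.2(b) and 5.1(b) now give the bound for $n\|e_j\|^2$. □

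LEMMA 5.7. *Let $f_u(\pi)>0$, and let $\tau\to\infty$ with $\tau\le2n-n^{2/3}$. Then the process $\xi$ of Section 4.2 converges in law in $C^3[0,M]$ to a centered Gaussian process with covariance $\frac12\sqrt\pi f_u(\pi)e^{-(x-x')^2/2}$.*

PROOF. Tightness follows from Lemmas 5.6 and 5.1(c). For real $\theta>2$ and $|\phi|<\pi/2$,

$$(2\cos\phi)^{\theta-1}=\sum_{k\ge0}(-1)^ka_k(\theta-1)e^{i(2k-\theta+1)\phi}.$$

Differentiating in $\phi$ and using Parseval's identity gives, for large $\theta$,

$$\sum_k(2k-\theta+1)^2a_k(\theta-1)^2\le C4^\theta\theta^{1/2}.$$

For $x\in[0,M]$ and $k\ge n$, we have $2k-\theta+1\ge n^{2/3}/2$. So replacing $Z_n$ by $\mathcal Z_n$ changes $\xi(x)$ by a term with variance $O(\tau n^{-4/3})=o(1)$.

After this replacement the covariance is

$$\frac{\tau^{1/2}}2\int_{-\pi/2}^{\pi/2}(\cos\phi)^{\theta+\theta'-2}e^{i\phi(\theta-\theta')}f_u(\pi+2\phi)\,d\phi,$$

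where $\theta'=\tau+x'/h$. The substitution $\phi=hs$ and dominated convergence give the stated limit.

The coefficients of the $\varepsilon_{n-k}$ are the Fourier coefficients of $\tau^{1/4}2^{-\theta}(1-e^{i\omega})^{\theta-1}c(e^{i\omega})$. They are bounded by its $L^1$ norm, which is $O(\tau^{-1/4})$. Lindeberg's theorem gives convergence of the finite-dimensional distributions. □

LEMMA 5.8 (cf. [10], Theorem 1.1). *Suppose $\varepsilon_t$ has a bounded density. A vector $\sum_{k\ge0}\gamma_k\varepsilon_{n-k}$ in $\mathbb R$ or $\mathbb R^2$ with nonsingular covariance matrix $\Sigma$ has a density bounded by $C(\det\Sigma)^{-1/2}$.*

PROOF. The cited theorem concerns a random vector with independent coordinates whose densities are bounded by $B$. It states that any orthogonal projection of the vector onto a $q$-dimensional subspace has a density bounded by $(C_0B)^q$, where $C_0$ is absolute. A linear change of variables gives the lemma for finite sums. For an infinite sum, truncate so that the determinant is at least $\frac12\det\Sigma$. Adding the independent remainder does not increase the bound on the density. □

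LEMMA 5.9. *The bounds of Lemma 5.2(c) and (d) hold for $e_j^\chi$. In addition, $\|e_j^\chi\|^2\le C\lambda_m^{2\sigma}/m$ for $\sigma>\frac12$.*

PROOF. Let $\Pi(x)=\sum_{k\ge0}\{\chi((k+1)/b)-\chi(k/b)\}x^k$. Its coefficients are nonnegative and sum to one, so $|\Pi|\le1$ on the closed unit disc. For each fixed integer $q$, the polynomial $(1-x)^q\Pi(x)$ has $O(b)$ coefficients, each $O(b^{-q-1})$. Hence

$$|\Pi(e^{i\omega})|\le C_q(b|1-e^{i\omega}|)^{-q}.\tag{19}$$

The coefficient of $x^k$ in $\Pi(x)/(1-x)$ is $\chi((k+1)/b)$. Arguing as for Lemma 5.2(b), we obtain

$$e_j^\chi=(2\pi n)^{-1/2}\iota_j\Pi(\iota_{-j}L)Q_\theta(\Delta,z_j)\bar u_n+z_j^\theta\{w_j^\chi(0)-w_j(0)\}.$$

The second term has squared norm at most $C|\lambda_j|^{2\sigma}b/n\le C|\lambda_j|^{2\sigma}/m$, which satisfies all three bounds. The first term satisfies (17), because $|\Pi|\le1$.

For $\sigma>\frac12$, apply Lemma 5.1(b) on the unit circle, with (16) and with (19) for large $q$. The squared norm of the first term is at most

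$$\frac Cn\Big\{\int_0^{2\lambda_m}(\omega+|\lambda_j|)^{2\sigma-2}d\omega+\int_{2\lambda_m}^\pi(b\omega)^{-2q}\omega^{2\sigma-2}d\omega\Big\}\le\frac{C\lambda_m^{2\sigma-1}}n\le\frac{C\lambda_m^{2\sigma}}m.\qquad\square$$
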